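# Exponential growth of the coercivity constant of total generalized variation with the tensor order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total generalized variation (TGV) is coercive modulo its kernel on symmetric tensor fields of every order $l$. We study how the best constant depends on $l$, for fixed dimension $d\ge2$, differentiation order and weights. On every bounded Lipschitz domain it grows exponentially, with base at least $\sqrt2$. On an ellipsoid with semi-axes $a_1\ge\dots\ge a_d$, it equals $(\sqrt{a_1^2+a_2^2}/a_d)^l$ up to powers of $l$. Among convex domains, and among simply connected planar $\mathcal C^2$ domains, only balls have base $\sqrt2$. The exact base for the associated embedding constant is found for planar $\mathcal C^2$ domains and convex polygons. For rectangles it is $1+\sqrt2$.

**Mathematical subject classification (2020):** 46E35, 26D10, 41A17, 65J20.

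**Keywords:** Total generalized variation, symmetric tensor fields, bounded deformation, Sobolev–Korn inequality, polynomial inequalities.

## 1 Introduction

Bredies and Holler [4] proved that Tikhonov regularization with $\mathrm{TGV}^{k,l}_\alpha$ is well-posed for symmetric tensor fields of arbitrary order $l$ on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. Their theory rests on the coercivity estimate

$$\min_{p\in\ker\mathcal E^k}\|u-p\|_{d/(d-1)}\le C_l(\Omega)\,\mathrm{TGV}^{k,l}_\alpha(u)\tag{1.1}$$

and on the embedding

$$\|u\|_{d/(d-1)}\le B_l(\Omega)\big(\|u\|_1+\mathrm{TGV}^{k,l}_\alpha(u)\big),\tag{1.2}$$

see [4, Theorem 2.3, Proposition 3.11]. Here $\mathcal E$ is the symmetrized derivative, tensors carry the Frobenius norm, and $C_l(\Omega)$, $B_l(\Omega)$ denote the best constants. For $k=1$, (1.1) is the Sobolev–Korn inequality of [3]. The proof in [4] uses compactness and gives no bound on the constant. We ask how nearly uniform in $l$ these estimates can be made.

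One might expect mild growth. Smooth compactly supported fields satisfy

$$(l+1)\|\mathcal Eu\|_2^2=\|\nabla u\|_2^2+l\|\operatorname{div}u\|_2^2,$$

so Korn's constant with zero boundary values is at most $\sqrt{l+1}$. Without boundary conditions, however, exponential growth turns out to be unavoidable.

To describe the results, fix $d\ge2$, $k\ge1$ and $\alpha\in\,]0,\infty[^k$, and let $\lesssim$ and $\approx$ denote inequality and equality up to factors polynomial in $l$. First, every bounded Lipschitz domain satisfies

$$2^{l/2}\lesssim C_l(\Omega)\le C^l$$

for some $C$, and boxes satisfy $C_l(\Omega)\gtrsim(1+\sqrt2)^l$ (Theorem 3.2, Proposition 4.6). Second, for an ellipsoid with semi-axes $a_1\ge\dots\ge a_d$,

$$C_l(\Omega)\approx\bigg(\frac{\sqrt{a_1^2+a_2^2}}{a_d}\bigg)^{l}$$

(Theorem 4.5). The universal lower bound is thus attained by balls in every dimension. Third, every other convex domain, and every other simply connected planar $\mathcal C^2$ domain, has a strictly larger base (Theorem 5.1). Finally, $B_l(\Omega)\approx2^{l/2}$ for planar $\mathcal C^2$ domains, and $B_l(\Omega)\approx\kappa(\omega)^l$ for convex polygons with smallest angle $\omega$ (Theorem 5.2). Here

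$$\kappa(\omega)=\begin{cases}\cot(\omega/4),&0<\omega\le2\pi/3,\\ \sqrt{1-1/\cos\omega},&2\pi/3\le\omega\le\pi.\end{cases}\tag{1.3}$$

This function is strictly decreasing, with $\kappa(\pi/2)=1+\sqrt2$ and $\kappa(\pi)=\sqrt2$.

The closest earlier results are the qualitative ones in [3, 4], reviewed in [5], and their extension to $\mathbb C$-elliptic operators [7]. Korn's inequality for tensors of fixed order is also a tool of tensor tomography [15]. For $l=1$, the $L^2$ Korn constants of special domains and the extremal role of the ball are classical topics [9, 12]. Estimates uniform in the tensor order are known for the Beurling transform on closed manifolds of nonpositive curvature without conformal Killing tensors [11]. Growth with the order of smoothness has been determined for Sobolev extension operators [6, 10]. We know of no earlier superpolynomial lower bound in $l$ for (1.1) or (1.2).

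Section 2 collects the polynomial tools. Section 3 constructs fields with small symmetrized derivative that are exponentially far from the kernel. Upper bounds are proved in Section 4. Section 5 treats extremal domains and corners, and Section 6 concludes.

## 2 Preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain and $d\ge2$. Constants $c,C>0$ may depend on $d,k,\alpha,\Omega$ and fixed geometric data, but not on $l$. We write $X\lesssim Y$ if $X\le Cl^CY$ for all large $l$, and $X\approx Y$ if also $Y\lesssim X$.

### 2.1 Symmetric tensors as polynomials

We identify a symmetric tensor $\tau$ of order $m$ with the homogeneous polynomial $\tau(\theta)=\tau(\theta,\dots,\theta)$, $\theta\in\mathbb C^d$. A tensor field is then a function $u(x,\theta)$, and

$$(\mathcal Eu)(x,\theta)=\theta\cdot\nabla_xu(x,\theta).$$

The dot product is always bilinear. Complex fields may be used in lower bounds, since passing to the real or imaginary part loses at most a factor $2$.

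Let $\mathbb S$ and $\mathbb S_{\mathbb C}$ be the unit spheres of $\mathbb R^d$ and $\mathbb C^d$, with their uniform probability measures. A *$\delta$-cap* is a set $\{\theta\in\mathbb S:|\theta-\theta_0|\le\delta\}$ with $\theta_0\in\mathbb S$. Besides the Frobenius norm $|\tau|$, we use the spectral norm $\langle\tau\rangle=\max_{\theta\in\mathbb S}|\tau(\theta)|$. The following facts are known; see [1] for the comparison of the two norms.

**Lemma 2.1.** *Let $\tau$ have order $m$ and put $D_m=\binom{m+d-1}{m}$. Then:*

1. *$\max_{\mathbb S_{\mathbb C}}|\tau(\theta)|\le|\tau|\le\sqrt{D_m}\max_{\mathbb S_{\mathbb C}}|\tau(\theta)|$, and $\tau(\theta)=D_m\int_{\mathbb S_{\mathbb C}}\tau(\bar f)(\theta\cdot f)^m\,df$.*
2. *$\langle\tau\rangle\le|\tau|\le(m+1)\sqrt{D_m}\,2^{m/2}\langle\tau\rangle$.*
3. *$|\tau(\theta)-\tau(\theta')|\le2m|\theta-\theta'|\langle\tau\rangle$ for $\theta,\theta'\in\mathbb S$.*
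4. *If $\sigma(\theta)=(\theta\cdot\nu)\tau(\theta)$ with $\nu\in\mathbb S$, then $|\sigma|\le|\tau|\le\sqrt{m+1}\,|\sigma|$.*

*Proof.* The monomials $\theta^\beta$ of degree $m$ are orthogonal both for the Frobenius product and in $L^2(\mathbb S_{\mathbb C})$. Their squared norms are $\beta!/m!$ and $\beta!/(m!D_m)$, respectively. This gives the first item and, after rotating $\nu$ to $e_1$, the fourth. The third is Bernstein's inequality on a great circle.

Up to a phase, $\theta\in\mathbb S_{\mathbb C}$ equals $s_1e+is_2e'$ with real orthonormal $e,e'$, $s_j\ge0$ and $s_1^2+s_2^2=1$. Write $\tau(y_1e+y_2e')=\sum_jc_j(y_1+iy_2)^j(y_1-iy_2)^{m-j}$. The $c_j$ are Fourier coefficients of $\tau$ on a great circle, so $|c_j|\le\langle\tau\rangle$. Hence $|\tau(\theta)|\le(m+1)(s_1+s_2)^m\langle\tau\rangle$, which gives the second item. $\square$

We also need a sharp version of the second item for an arc of directions. Let $T_n$ be the Chebyshev polynomial of degree $n$.

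**Lemma 2.2.** *Let $0<\gamma\le\pi/2$, $A_\gamma=\{(\cos\varphi,\sin\varphi):|\varphi|\le\gamma\}$ and $n\ge1$.*

1. *Every binary form $\tau$ of degree $n$ satisfies $|\tau(\theta)|\le\kappa(2\gamma)^n\max_{\theta'\in A_\gamma}|\tau(\theta')|$ for all unit vectors $\theta\in\mathbb C^2$.*
2. *There is a binary form $\Phi_n$ of degree $n$ with $\Phi_n(\cos\varphi,\sin\varphi)=T_n(\sin\varphi/\sin\gamma)$. It satisfies*
$$\Phi_n(\theta^0)=\tfrac12\big(\sqrt2/\sin\gamma\big)^n,\qquad|\Phi_n(\theta^*)|\ge c\,\kappa(2\gamma)^n,$$
*where $\theta^0=(i,1)/\sqrt2$ and $\theta^*=(iy_1,y_2)$ is a unit vector with $y_1\ge0$, $y_2>0$. Both $\theta^*$ and $c$ depend only on $\gamma$.*

*Proof.* The roots of $\lambda^2-2\lambda\theta_2/\sin\gamma+\theta_1^2+\theta_2^2=0$ are

$$\lambda_\pm(\theta)=\frac{\theta_2\pm\sqrt{\theta_2^2\cos^2\gamma-\theta_1^2\sin^2\gamma}}{\sin\gamma}.$$

Put $\Lambda=\max|\lambda_\pm|$, which is positive for $\theta\neq0$. For given $y_j=|\theta_j|$, it is largest at $\theta=(iy_1,y_2)$. Applying the Cauchy–Schwarz inequality twice gives

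$$\begin{aligned}\sin\gamma\,\max_{|\theta|=1}\Lambda&=\max_{|y|=1}\max_{0\le t\le1}\big(y_2(1+t\cos\gamma)+y_1\sqrt{1-t^2}\sin\gamma\big)\\&=\max_{0\le t\le1}\big(1+\sin^2\gamma+2t\cos\gamma+t^2\cos2\gamma\big)^{1/2}.\end{aligned}$$

The last maximum is attained at $t=1$ if $\gamma\le\pi/3$, and at $t=-\cos\gamma/\cos2\gamma$ otherwise. Substitution yields $\max\Lambda=\kappa(2\gamma)$. At the resulting maximizer $\theta^*$ we have $y_2>0$ and $\lambda_+>|\lambda_-|$. So $\Phi_n=\frac12(\lambda_+^n+\lambda_-^n)$ has all the properties in the second item.

The function $|\tau(\theta)|/\Lambda(\theta)^n$ is continuous on the complex projective line, and subharmonic where $|\lambda_+|\ne|\lambda_-|$. The two moduli agree exactly when $\theta_2^2/(\theta_1^2+\theta_2^2)\in[0,\sin^2\gamma]$, that is, on the multiples of $A_\gamma$. Since $\Lambda=1$ on $A_\gamma$, the maximum principle proves the first item. $\square$

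Given a cap of fixed radius in $\mathbb S$, apply the first item to the concentric cap of half the radius, in each plane through its centre. Together with items 2 and 3 of Lemma 2.1, this shows that for every $\tau$ of order $l$,

$$\text{the cap contains a }C^{-l}\text{-cap on which }|\tau|\le C^l|\tau(\theta)|.\tag{2.1}$$

### 2.2 Polynomial inequalities on the domain

Every point of $\overline\Omega$ lies in a congruent copy of a fixed convex body inside $\overline\Omega$. Markov's inequality on convex bodies [17] therefore gives, for Hilbert-space-valued polynomials $q$ of degree at most $n$, $n\ge1$,

$$\|\nabla q\|_\infty\le Cn^2\|q\|_\infty,\qquad\|q\|_\infty\le Cn^{2d}\|q\|_1.\tag{2.2}$$

The second estimate holds because $|q|\ge\frac12\|q\|_\infty$ on a ball of radius $cn^{-2}$ in $\Omega$. This ball can be chosen at distance at least $cn^{-2}$ from $\partial\Omega$.

For a scalar homogeneous polynomial $q$ of degree $n$, let $[q]=\inf\{\|q-r\|_\infty:\deg r<n\}$. This is a norm in each degree, and $[q_1q_2]\le[q_1][q_2]$. If $v\in\mathbb C^d$ and $x\mapsto x\cdot v$ maps $\Omega$ into a filled ellipse with centre $0$ and semi-axes $s_1,s_2\ge0$, then

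$$[(2x\cdot v)^n]\le2(s_1+s_2)^n.\tag{2.3}$$

Indeed, the boundary of the doubled ellipse is $z=bw+b'/w$, $|w|=1$, with $|b'|\le|b|=s_1+s_2$. For $n\ge1$, the expression $(bw)^n+(b'/w)^n$ is a monic polynomial of degree $n$ in $z$.

### 2.3 The functional and its kernel

We abbreviate $\mathrm{TGV}=\mathrm{TGV}^{k,l}_\alpha$ and write $\mathrm{BD}$ for the integrable symmetric tensor fields whose symmetrized derivative is a finite measure. By [4, Theorem 3.5],

$$\mathrm{TGV}(u)=\min\Big\{\sum_{j=1}^k\alpha_{k-j}\|\mathcal Ew_{j-1}-w_j\|_{\mathcal M}:\ w_j\in\mathrm{BD},\ w_0=u,\ w_k=0\Big\},\tag{2.4}$$

where $w_j$ has order $l+j$. This is a seminorm with kernel $\ker\mathcal E^k$. It is at most $\alpha_{k-1}\|\mathcal Eu\|_{\mathcal M}$, and at most $\alpha_0\|\mathcal E^ku\|_1$ for polynomial $u$.

The next formula will serve in both lower and upper bounds.

**Lemma 2.3.** *Let $e,f\in\mathbb C^d$ and let $P$ be a polynomial in one variable of degree at most $l$. Then*

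$$U_P(x,\theta)=(x\cdot f)^k(\theta\cdot f)^l\int_0^1P\Big(x\cdot e-t\,\frac{(x\cdot f)(\theta\cdot e)}{\theta\cdot f}\Big)\frac{t^{k-1}}{(k-1)!}\,dt$$

*is a polynomial field of order $l$ with $\mathcal E^kU_P=P(x\cdot e)(\theta\cdot f)^{l+k}$. Moreover, $\mathcal E^k$ is injective on polynomial fields of order $l$ that are homogeneous of degree $l+k$ in $x$. Its kernel on fields of order $l$ consists of polynomials of degree less than $l+k$.*

*Proof.* For $P(s)=s^m$ with $m\le l$, the field is the polynomial

$$U_m=(x\cdot f)^k(\theta\cdot f)^{l-m}\int_0^1(x\cdot v_t)^m\frac{t^{k-1}}{(k-1)!}\,dt,\qquad v_t=(\theta\cdot f)e-t(\theta\cdot e)f.\tag{2.5}$$

For $\theta\cdot f\ne0$, write $x=y+s\theta$ with $y\cdot f=0$. Then

$$U_P=(\theta\cdot f)^{l+k}\int_0^s\frac{(s-\sigma)^{k-1}}{(k-1)!}P\big((y+\sigma\theta)\cdot e\big)\,d\sigma$$

and $\mathcal E=\partial_s$, which proves the identity.

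The products $(x\cdot e)^l(\theta\cdot f)^{l+k}$ span the polynomials of bidegree $(l,l+k)$ in $(x,\theta)$. So $\mathcal E^k$ maps bidegree $(l+k,l)$ onto bidegree $(l,l+k)$. These spaces have equal dimension, hence the map is injective. For a smooth element of the kernel, the Taylor term of degree $l+k$ therefore vanishes at every point. The general case follows by mollification. $\square$

**Remark 2.4.** In [4], (1.1) is stated with $p=Ru$ for a projection $R$ onto the kernel. Our lower bounds apply to every such $R$. Our upper bounds apply to the $L^2$-orthogonal projection, which satisfies $\|Ru\|_\infty\lesssim\|u\|_1$ by Lemma 2.3 and (2.2).

## 3 Lower bounds

### 3.1 Fields on a wedge

Write $(x_1,x_2)=r(\cos\varphi,\sin\varphi)$ and $x\wedge\theta=x_1\theta_2-x_2\theta_1$. For $0<\gamma\le\pi/2$, consider

$$\Gamma_\gamma=\{x\in\mathbb R^d:r>0,\ |\varphi|\le\gamma\}.$$

Its closure is a wedge of opening $2\gamma$ with *edge* $\{r=0\}$. We regard $\Phi=\Phi_{l+1}$ from Lemma 2.2 as a form on $\mathbb C^d$ and extend $\theta^0,\theta^*$ by zeros. For $r>0$ define

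$$u(x,\theta)=\frac{\Phi(\theta)-H(x,\theta)}{x\wedge\theta},\qquad H(x,\theta)=T_{l+1}\Big(\frac{\sin\varphi}{\sin\gamma}\Big)(\theta_1\cos\varphi+\theta_2\sin\varphi)^{l+1}.\tag{3.1}$$

The quotient $\Phi(\theta)/(x\wedge\theta)$ is large and is annihilated by $\theta\cdot\nabla_x$, but it is not a polynomial in $\theta$. The small term $H$ removes its pole.

**Lemma 3.1.** *Formula (3.1) defines a smooth field of order $l$, homogeneous of degree $-1$ in $x$. On $\Gamma_\gamma$,*

$$|\nabla^jH|\lesssim r^{-j}\quad(j=0,1,2),\qquad|\mathcal Eu|\lesssim r^{-2},\qquad|\mathcal E\partial_1u|\lesssim r^{-3}.$$

*Proof.* The numerator is a binary form in $(\theta_1,\theta_2)$ that vanishes at $(\cos\varphi,\sin\varphi)$, so it is divisible by $x\wedge\theta$. The second factor of $H$ is a tensor power of a unit vector. The first factor is bounded by $1$ on $\Gamma_\gamma$, and Markov's inequality bounds its derivatives. This gives the estimates for $H$. Since $\theta\cdot\nabla_x(x\wedge\theta)=0$,

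$$(x\wedge\theta)\,\mathcal Eu=-\mathcal EH,\qquad(x\wedge\theta)\,\mathcal E\partial_1u=-\partial_1\mathcal EH-\theta_2\,\mathcal Eu.$$

As $x\wedge\theta=r\,\theta\cdot\nu$ with $\nu\in\mathbb S$, item 4 of Lemma 2.1 gives the remaining bounds. $\square$

Suppose that $\overline\Omega\subset\Gamma_\gamma$. For $p\in\ker\mathcal E^k$ and $\theta\in\mathbb S_{\mathbb C}$, consider

$$Q(x)=\Phi(\theta)-(x\wedge\theta)\,p(x,\theta).$$

This is a polynomial of degree at most $l+k$, and on $\Omega$ it equals $H+(x\wedge\theta)(u-p)$. Hence, by (2.2),

$$\|Q\|_\infty\lesssim1+\|u-p\|_1,\qquad\text{while }Q=\Phi(\theta)\text{ on the edge.}\tag{3.2}$$

**Theorem 3.2.** *If $\overline\Omega$ lies in a closed wedge of opening $\omega\le\pi$ and meets its edge, then $C_l(\Omega)\gtrsim\kappa(\omega)^l$. In particular, $C_l(\Omega)\gtrsim2^{l/2}$ for every bounded Lipschitz domain, and $C_l(\Omega)\gtrsim(1+\sqrt2)^l$ for every box.*

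*Proof.* Choose coordinates in which the wedge is $\overline{\Gamma_\gamma}$, $\gamma=\omega/2$. Let $x_0\in\overline\Omega$ lie on the edge. Replace $\Omega$ by $\Omega+\varepsilon e_1$ with $\varepsilon=l^{-2}$. This changes neither $C_l$ nor the constants in (2.2). Now $r\ge\varepsilon$ on $\Omega$, so $\|\mathcal Eu\|_\infty\lesssim1$ and $\mathrm{TGV}(u)\lesssim1$.

Take $\theta=\theta^*$ and any $p\in\ker\mathcal E^k$. Taylor expansion at $x_0+\varepsilon e_1\in\overline\Omega$ and Markov's inequality give

$$c\,\kappa(\omega)^{l}\le|Q(x_0)|\le\sum_{j\ge0}\frac{(C\varepsilon(l+k)^2)^j}{j!}\|Q\|_\infty\le C\|Q\|_\infty.$$

Since $\kappa(\omega)>1$, (3.2) yields $\|u-p\|_1\gtrsim\kappa(\omega)^l$. This proves the first claim. Every bounded domain has a supporting half-space, which is a wedge of opening $\pi$ with an edge through a contact point. For a box, take $\omega=\pi/2$. $\square$

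**Remark 3.3.** The example has $\|\mathcal Eu\|_\infty\lesssim1$ and is far from the kernel already in $L^1$. So the lower bound also holds for the $L^2$ Poincaré–Korn inequality. It uses only the weight $\alpha_{k-1}$, and persists if the other weights depend on $l$ in any way.

When the edge stays away from $\Omega$, the Green's function replaces Markov's inequality. For a compact planar set $K$ with nonempty interior, let $g_K$ be the Green's function of its exterior with pole at infinity. The Bernstein–Walsh inequality [14] states that $|q(z)|\le e^{ng_K(z)}\max_K|q|$ in the exterior, for holomorphic polynomials $q$ of degree at most $n$.

**Proposition 3.4.** *Let $\overline\Omega\subset\Gamma_\gamma$, and suppose that $K=\overline\Omega\cap(\mathbb R^2\times\{0\})$ has nonempty planar interior. Then*

$$C_l(\Omega)\gtrsim\big(\sqrt2\,e^{-g_K(0)}/\sin\gamma\big)^l.$$

*Proof.* By Theorem 3.2 we may assume that the base exceeds $1$. Lemma 3.1 gives $\mathrm{TGV}(u)\lesssim1$. Take $\theta=\theta^0$ and restrict $Q$ to the plane, with coordinate $\zeta=x_1+ix_2$. Then $\theta^0\cdot\nabla=i\sqrt2\,\partial_\zeta$, so $\partial_\zeta^kQ=0$. It follows that

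$$Q_0=\sum_{j<k}\frac{(-\zeta)^j}{j!}\partial_\zeta^jQ$$

satisfies $\partial_\zeta Q_0=0$. Thus $\overline{Q_0}$ is a holomorphic polynomial of degree at most $l+k$. Also $Q_0(0)=Q(0)$, and $\max_K|Q_0|\lesssim\|Q\|_\infty$ by (2.2). The Bernstein–Walsh inequality and (3.2) give

$$\tfrac12\big(\sqrt2/\sin\gamma\big)^{l+1}=|Q_0(0)|\lesssim e^{lg_K(0)}\big(1+\|u-p\|_1\big)$$

for every $p\in\ker\mathcal E^k$, as required. $\square$

### 3.2 Fields on a slab

**Proposition 3.5.** *Suppose that $\overline\Omega$ lies in a slab of width $2b$ and contains an ellipse with semi-axes $a,a'>0$. Then $C_l(\Omega)\gtrsim(\sqrt{a^2+a'^2}/b)^l$.*

*Proof.* Translate so that the slab is $\{|x\cdot e|\le b\}$ with $e\in\mathbb S$. Parametrize the ellipse by $x(\varphi)=x_0+z\exp(i\varphi)+\bar z\exp(-i\varphi)$, where $2|z|=\sqrt{a^2+a'^2}$. Put $A=z\cdot e$, $z'=z-Ae$ and $B=|z'|$. The ellipse is nondegenerate, so $B>0$. Define the unit vectors

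$$f=\overline{z'}/B,\qquad\theta=(\bar A\bar f-Be)/|z|.$$

Then $z\cdot f=B$, and $v_t$ from (2.5) satisfies $z\cdot v_t=(|A|^2+tB^2)/|z|\ge t|z|$.

Let $u=U_P$ with $P(s)=T_l(s/b)$. Lemma 2.3 gives $|\mathcal E^ku|\le1$ on $\Omega$, so the real and imaginary parts of $u$ have bounded $\mathrm{TGV}$. For $p\in\ker\mathcal E^k$, the polynomial $u-p$ has degree $l+k$ and leading part $2^{l-1}b^{-l}U_l$. The Fourier coefficient of index $l+k$ of $\varphi\mapsto(u-p)(x(\varphi),\theta)$ is therefore

$$2^{l-1}b^{-l}U_l(z,\theta)\ge\frac{B^k}{2(k-1)!\,(l+k)}\Big(\frac{2|z|}b\Big)^l.$$

This bounds $\|u-p\|_\infty$ from below, and (2.2) completes the proof. $\square$

## 4 Upper bounds

### 4.1 Estimates along lines

Apply [4, Lemma 5.4] successively to the minimizers $w_{k-1},\dots,w_0$ in (2.4). This approximates them in $L^1$ by fields in $\mathcal C^\infty(\Omega)\cap\mathrm{BD}$ and increases the sum by an arbitrarily small amount. By Fatou's lemma, it suffices to prove the integral inequalities of this subsection for smooth $w_j$. In that case put

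$$\mu=\sum_{j=1}^k|\mathcal Ew_{j-1}-w_j|,$$

so that $\|\mu\|_1$ is bounded by $C\,\mathrm{TGV}(u)$ in the limit.

Let $\theta\in\mathbb S$, $0<t\le1$ and $[x,x+kt\theta]\subset\Omega$. The functions $\phi_j(s)=w_j(x+s\theta,\theta)$ satisfy $|\phi_{j-1}'-\phi_j|\le\mu(x+s\theta)$ and $\phi_k=0$. By successive integration, $\phi_0$ differs on $[0,kt]$ from a polynomial of degree less than $k$ by at most $C\int_0^{kt}\mu(x+s\theta)\,ds$. Hence

$$\Big|\sum_{j=0}^k(-1)^j\binom kj u(x+jt\theta,\theta)\Big|\le C\int_0^{kt}\mu(x+s\theta)\,ds.\tag{4.1}$$

For $0<\delta\le1$, call $\theta\in\mathbb S$ *$\delta$-admissible at $x$* if $x+s\theta'\in\Omega$ for all $s\in[0,k\delta]$ and all $\theta'\in\mathbb S$ with $|\theta'-\theta|\le\delta$.

**Lemma 4.1.** *For every $x\in\Omega$ and every $\tau$ of order $l$, there is a $\delta$-cap of $\delta$-admissible directions $\theta$ on which:*

1. *$\langle\tau\rangle\le2|\tau(\theta)|$, with $\delta=c/l$, if $\Omega$ is of class $\mathcal C^2$;*
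2. *$|\tau|\lesssim\kappa(\omega)^l|\tau(\theta)|$, with $\delta=c/l^2$, if $\Omega$ is a convex polygon with smallest angle $\omega$;*
3. *$|\tau|\le C^l|\tau(\theta)|$, with $\delta=C^{-l}$, in general.*

*Proof.* In the first case, $x$ lies in a ball of fixed radius $r$ inside $\Omega$. Let $\nu\in\mathbb S$ point from $x$ to its centre, with $\nu$ arbitrary if $x$ is the centre. If $\theta\cdot\nu\ge\sigma>0$, then $[x,x+\frac12r\sigma\theta]$ lies in that ball. Choose $\theta_0\in\mathbb S$ with $|\tau(\theta_0)|=\langle\tau\rangle$ and, changing its sign if necessary, $\theta_0\cdot\nu\ge0$. By Lemma 2.1, $|\tau(\theta)|\ge\frac12\langle\tau\rangle$ on the $1/(4l)$-cap around $\theta_0$. This cap contains a $c'/l$-cap on which $\theta\cdot\nu\ge c'/l$. A smaller concentric cap has the required properties.

In the second case, $x$ is the vertex of a closed sector in $\Omega$ with opening $\omega$ and fixed radius. Let $m_\tau$ be the maximum of $|\tau(\theta)|$ on its arc of directions. Lemmas 2.1 and 2.2 give $|\tau|\lesssim\kappa(\omega)^lm_\tau$. Videnskii's inequality for trigonometric polynomials [2] bounds the derivative of $\tau$ along this arc by $Cl^2m_\tau$. Thus $|\tau(\theta)|\ge m_\tau/2$ on a subarc of length $c'/l^2$, and we take a cap in its middle.

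The third case follows from the cone condition and (2.1). $\square$

The next lemma adapts the slicing proof of the embedding for vector fields of bounded deformation [16]. Its lower-order term involves only the spectral norm. This is what will prevent a second exponential loss.

**Lemma 4.2.** *Suppose that for every $x\in\Omega$ and every $\tau$ of order $l$ there is a $\delta$-cap of $\delta$-admissible directions on which $|\tau|\le L|\tau(\theta)|$. Then, for $u\in\mathrm{BD}$,*

$$\|u\|_{d/(d-1)}\le CL\delta^{-C}\big(\|\langle u\rangle\|_1+\mathrm{TGV}(u)\big).$$

*Proof.* Extend $h=\delta^{-1}\langle u\rangle+\mu$ by zero and set $h_\theta(x)=\int_{\mathbb R}h(x+s\theta)\,ds$. Averaging (4.1) over $t\in\,]0,\delta[$ gives $|u(x,\theta)|\le Ch_\theta(x)$ for admissible $\theta$.

Using a $\delta/2$-net of $\mathbb S$, choose at most $C\delta^{1-d}$ bases $(\theta^1,\dots,\theta^d)$ of unit vectors, with $|\det(\theta^1,\dots,\theta^d)|\ge c\delta^{d-1}$, such that every $\delta$-cap contains one of them. Then

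$$|u(x)|^{d/(d-1)}\le(CL)^{d/(d-1)}\sum_{\text{bases}}\ \prod_{j=1}^dh_{\theta^j}(x)^{1/(d-1)}.$$

The Loomis–Whitney–Gagliardo inequality, applied in the coordinates of each basis, bounds the integral of the corresponding product by $|\det(\theta^1,\dots,\theta^d)|^{-1/(d-1)}\|h\|_1^{d/(d-1)}$. Summation proves the claim. $\square$

On smooth domains, polynomially many vanishing moments remove the lower-order term. The proof trades regularity in $\theta$ for regularity in $x$, as in velocity averaging [8].

**Proposition 4.3.** *Let $\Omega$ be of class $\mathcal C^2$. There are integers $N=N_l\lesssim1$ such that*

$$\|v\|_{d/(d-1)}\lesssim2^{l/2}\,\mathrm{TGV}(v)$$

*for every $v\in\mathrm{BD}$ orthogonal to all polynomial fields of degree at most $N$.*

*Proof.* Let $\delta=c/l$ be as in Lemma 4.1, and let $0<\eta\le\delta$. Put

$$\|v\|_*=\sup\Big\{\Big|\int_\Omega v(x,\theta)\psi(x)\,dx\Big|:\ \theta\in\mathbb S,\ \|\psi\|_{\mathcal C^1(\mathbb R^d)}\le1\Big\}.$$

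We first show, without any orthogonality assumption, that

$$c\delta^{d-1}\|\langle v\rangle\|_1\le Cl\eta\|\langle v\rangle\|_1+C\,\mathrm{TGV}(v)+C(\eta\delta)^{-d-1}\|v\|_*.\tag{4.2}$$

Fix $\theta\in\mathbb S$. Choose a smooth probability density $\rho$ supported in the ball with centre $\delta\theta/2$ and radius $\eta\delta/4$, with $\|\rho\|_{\mathcal C^1}\le C(\eta\delta)^{-d-1}$. On its support, $0<|y|\le\delta$ and $|y/|y|-\theta|\le\eta$.

Suppose that $\theta$ is admissible at $x$. Apply (4.1) to $v$ with direction $y/|y|$ and $t=|y|$. Then use item 3 of Lemma 2.1 to replace the second argument by $\theta$. This gives

$$\Big|\sum_{j=0}^k(-1)^j\binom kj v(x+jy,\theta)\Big|\le Cl\eta\sum_{j=0}^k\langle v(x+jy)\rangle+C\int_0^k\mu(x+sy)\,ds.$$

Integrate against $\rho(y)\,dy$, moving the integral inside the modulus on the left. Each term with $j\ge1$ there becomes at most $C(\eta\delta)^{-d-1}\|v\|_*$ in modulus, and the term $j=0$ is $v(x,\theta)$. Now integrate the resulting bound for $|v(x,\theta)|$ over all admissible pairs $(x,\theta)$. Item 1 of Lemma 4.1 yields (4.2).

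By Jackson's theorem, each $\psi$ above is within $C/N$ of a polynomial of degree at most $N$, uniformly on $\Omega$. Orthogonality therefore implies $\|v\|_*\le CN^{-1}\|\langle v\rangle\|_1$. Take $\eta$ to be a small multiple of $\delta^{d-1}/l$, and $N$ a large multiple of $\delta^{1-d}(\eta\delta)^{-d-1}$. The first and last terms on the right of (4.2) can then be absorbed, so $\|\langle v\rangle\|_1\lesssim\mathrm{TGV}(v)$. Finally, Lemma 4.2 applies with $L\lesssim2^{l/2}$, by Lemmas 4.1 and 2.1. $\square$

### 4.2 Ellipsoids

Let $\Omega$ be the image of the unit ball under $M=\operatorname{diag}(a_1,\dots,a_d)$, where $a_1\ge\dots\ge a_d>0$. Put

$$\varrho=\sqrt{a_1^2+a_2^2}\,/a_d\ge\sqrt2,\qquad W(x)=1-|M^{-1}x|^2.$$

Let $\mathcal V_n$ denote the polynomials of degree at most $n$, scalar or tensor-valued, that are $L^2(\Omega)$-orthogonal to all polynomials of lower degree.

If $r$ is a polynomial field of order $l+k$, then $\operatorname{div}^k(W^kr)$ has degree at most $k+\deg r$, and $\operatorname{div}^j(W^kr)$ vanishes on $\partial\Omega$ for $j<k$. For polynomial fields $q$ of order $l$, integration by parts gives

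$$\int_\Omega q\cdot\operatorname{div}^k(W^kr)\,dx=(-1)^k\int_\Omega W^k\,\mathcal E^kq\cdot r\,dx.\tag{4.3}$$

Consequently,

$$q\in\mathcal V_n,\quad\deg r<n-k\quad\Longrightarrow\quad\int_\Omega W^k\,\mathcal E^kq\cdot r\,dx=0.\tag{4.4}$$

We also use Petrushev's ridge formula [13], in the form of [18, Proposition 3.1]. After a linear change of variables, it says that the reproducing kernel of the scalar space $\mathcal V_m$ is

$$\frac{1+2m/d}{|\Omega|}\int_{\mathbb S}C_m^{d/2}(x\cdot M^{-1}\xi)\,C_m^{d/2}(y\cdot M^{-1}\xi)\,d\xi.\tag{4.5}$$

The Gegenbauer polynomial $C_m^{d/2}$ is bounded by $\binom{m+d-1}m$ on $[-1,1]$ and has leading coefficient $2^m\binom{m+d/2-1}m$.

**Lemma 4.4.** *For every $n\ge0$ and every $q\in\mathcal V_n$ of order $l$, there is $p\in\ker\mathcal E^k$ with*

$$\|q-p\|_\infty\le C(n+l)^C\varrho^l\,\|\mathcal E^kq\|_\infty,$$

*where $C$ is independent of $n$ and $l$.*

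*Proof.* For $n<k$, take $p=q$. Otherwise put $m=n-k$, and let $G$ be the homogeneous part of degree $m$ of $\mathcal E^kq$. It is also the part of degree $m$ of the projection of $\mathcal E^kq$ onto $\mathcal V_m$. By (4.5) and item 1 of Lemma 2.1,

$$G(x,\theta)=\int_{\mathbb S}\int_{\mathbb S_{\mathbb C}}g(\xi,f)\,(2x\cdot e)^m(\theta\cdot f)^{l+k}\,df\,d\xi,\qquad e=M^{-1}\xi,$$

where $|g|\le C(n+l)^C\|\mathcal E^kq\|_\infty$.

*Step 1: A primitive of $G$.* Let $j=\min(m,l)$. We claim that $\mathcal E^kF=G$ for

$$F=\beta\iint g(\xi,f)\,(2x\cdot e)^{m-j}\,2^jU_j\,df\,d\xi\tag{4.6}$$

with a suitable $\beta\in\,]0,1]$. For $m\le l$, this is Lemma 2.3 with $\beta=1$.

For $m>l$, let $F$ be the homogeneous part of degree $n$ of $q$, so that $\mathcal E^kF=G$. For fixed $z\in\mathbb R^d$, the field $(z\cdot\nabla)^{m-l}F$ is homogeneous of degree $l+k$, and $\mathcal E^k$ maps it to $(z\cdot\nabla)^{m-l}G$. The injectivity in Lemma 2.3 forces

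$$(z\cdot\nabla)^{m-l}F=\frac{m!}{l!}\iint g(\xi,f)\,(2z\cdot e)^{m-l}\,2^lU_l\,df\,d\xi.$$

At $z=x$, Euler's identity turns the left side into $\frac{n!}{(l+k)!}F$. This proves (4.6) with $\beta=\frac{m!\,(l+k)!}{l!\,(m+k)!}\le1$.

*Step 2: Its size modulo lower degrees.* Fix $\theta,f\in\mathbb S_{\mathbb C}$, $\xi\in\mathbb S$ and $t\in[0,1]$. Let $s_1,s_2$ be the singular values of the real-linear map $y\mapsto My\cdot v_t$ from $\mathbb R^d$ to $\mathbb C$. They are the semi-axes of the image of $\Omega$ under $x\mapsto x\cdot v_t$.

The singular value decomposition provides orthonormal $y,y'\in\mathbb R^d$ such that $z=M(y+iy')$ satisfies $|z\cdot v_t|=s_1+s_2$. Orthonormality gives $|z|^2\le a_1^2+a_2^2$. The modulus of

$$z\cdot v_t=(z\cdot e)(\theta\cdot f)-t(z\cdot f)(\theta\cdot e)$$

is convex in $t$. It is at most $|z||e|$ for $t=0$. The same bound holds for $t=1$, where the expression is the product of the bivectors formed by $z,\theta$ and by $e,f$. Since $|e|\le1/a_d$, we obtain

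$$s_1+s_2\le\varrho.$$

Now (2.3) gives $[(2x\cdot v_t)^j]\le2\varrho^l$. It also gives $[(2x\cdot e)^{m-j}]\le2$, because $x\cdot e\in[-1,1]$ on $\Omega$. By (2.5), (4.6) and submultiplicativity,

$$[F(\cdot,\theta)]\le C(n+l)^C\varrho^l\|\mathcal E^kq\|_\infty\qquad\text{for all }\theta\in\mathbb S_{\mathbb C}.$$

*Step 3: Conclusion.* Let $\tilde F\in\mathcal V_n$ have $F$ as its part of degree $n$. Then $\tilde F(\cdot,\theta)$ minimizes the $L^2$ norm among polynomials with that leading part, so $\|\tilde F(\cdot,\theta)\|_2\le|\Omega|^{1/2}[F(\cdot,\theta)]$. By (2.2) and Lemma 2.1,

$$\|\tilde F\|_\infty\le C(n+l)^C\varrho^l\|\mathcal E^kq\|_\infty.$$

The field $p=q-\tilde F$ belongs to $\mathcal V_n$, and $\mathcal E^kp$ has degree less than $n-k$. Hence $\mathcal E^kp=0$ by (4.4). For real $q$, take the real part of $p$. $\square$

**Theorem 4.5.** *For an ellipsoid with semi-axes $a_1\ge\dots\ge a_d$,*

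$$C_l(\Omega)\approx\Big(\sqrt{a_1^2+a_2^2}\,/a_d\Big)^l.$$

*In particular, $C_l(\Omega)\approx2^{l/2}$ for a ball.*

*Proof.* The lower bound is Proposition 3.5 with $(a,a',b)=(a_1,a_2,a_d)$.

For the upper bound, let $u\in\mathrm{BD}$ and take $N\lesssim1$ from Proposition 4.3. For $n\le N$, let $q_n$ be the orthogonal projection of $u$ onto $\mathcal V_n$, and put $r_n=\mathcal E^kq_n$. By (4.3) and (4.4), $\operatorname{div}^k(W^kr_n)\in\mathcal V_n$. Therefore

$$\int_\Omega W^k|r_n|^2\,dx=\Big|\int_\Omega u\cdot\operatorname{div}^k(W^kr_n)\,dx\Big|\le\max_{j<k}\frac{\|\operatorname{div}^j(W^kr_n)\|_\infty}{\alpha_j}\,\mathrm{TGV}(u).$$

The inequality follows by applying the Gauss–Green formula [4, Theorem 2.4] to each field in (2.4); all boundary terms vanish.

By Markov's inequality, the right side is $\lesssim\|r_n\|_\infty\mathrm{TGV}(u)$. By the observation after (2.2), the left side is $\gtrsim\|r_n\|_\infty^2$. So $\|r_n\|_\infty\lesssim\mathrm{TGV}(u)$, uniformly for $n\le N$. Lemma 4.4 now provides $p_n\in\ker\mathcal E^k$ with $\|q_n-p_n\|_\infty\lesssim\varrho^l\,\mathrm{TGV}(u)$.

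The remainder $v=u-\sum_{n\le N}q_n$ satisfies

$$\mathrm{TGV}(v)\le\mathrm{TGV}(u)+\alpha_0\sum_{n\le N}\|r_n\|_1\lesssim\mathrm{TGV}(u),$$

and Proposition 4.3 applies to it. Altogether,

$$\Big\|u-\sum_{n\le N}p_n\Big\|_{d/(d-1)}\lesssim(2^{l/2}+\varrho^l)\,\mathrm{TGV}(u).$$

Since $\varrho\ge\sqrt2$, the proof is complete. $\square$

### 4.3 Lipschitz domains

**Proposition 4.6.** *For every bounded Lipschitz domain there is $C$ with $C_l(\Omega)\le C^l$ for all $l\ge1$.*

*Proof.* Fix a ball in $\Omega$. Given $u$, choose $p\in\ker\mathcal E^k$ by Theorem 4.5 on that ball, and put $v=u-p$. Call $O\subset\Omega$ *controlled* if $\|v\|_{L^1(O)}\le C^l\,\mathrm{TGV}(u)$ with $C$ independent of $u$ and $l$. The ball is controlled, and so are finite unions of controlled sets.

Let $O\subset\Omega$ be open, and let $Y$ be a ball in $\{0<|y|<1\}$. Suppose that for all $x\in O$ and $y\in Y$, the segment $[x,x+ky]$ lies in $\Omega$ and the points $x+y,\dots,x+ky$ lie in one controlled set. Then $O$ is controlled. Indeed, (2.1) gives $|\tau|\le C^l\int_Y|\tau(y/|y|)|\,dy$, so it suffices to integrate (4.1) over $O\times Y$.

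Let $Z$ be the open set of points of $\Omega$ with a controlled neighbourhood. If $Z\ne\Omega$, some open ball in $Z$ has its closure in $\Omega$ and a boundary point $x_0\notin Z$. Take $Y$ to be a small ball around a short vector pointing from $x_0$ to the centre. The preceding paragraph then gives $x_0\in Z$, a contradiction. So $Z=\Omega$.

At $x_0\in\partial\Omega$, take $Y$ around a short inward vector along the axis of a Lipschitz chart. This shows that the part of $\Omega$ near $x_0$ is controlled. By compactness, $\Omega$ is controlled. Lemma 4.2 and item 3 of Lemma 4.1 upgrade the estimate to $L^{d/(d-1)}$. $\square$

## 5 Dependence on the shape of the domain

### 5.1 Extremal domains

**Theorem 5.1.** *Let $\Omega$ be convex, or let $\Omega\subset\mathbb R^2$ be simply connected and of class $\mathcal C^2$. If $\Omega$ is not a ball, then*

$$\liminf_{l\to\infty}C_l(\Omega)^{1/l}>\sqrt2.$$

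*Proof.* Assume that the lower limit is at most $\sqrt2$.

*Convex domains.* Let a largest inscribed ball have centre $0$ and radius $\rho$. It touches $\partial\Omega$ in at least two points. Let $\Pi$ be any two-dimensional subspace containing two distinct contact points $b_1,b_2$. We claim that $K=\overline\Omega\cap\Pi$ is the disc of radius $\rho$.

Suppose that $K$ is larger. The function $\log(|a|/\rho)-g_K(a)$ is bounded and harmonic on $\Pi\setminus K$. Its boundary values are nonnegative and not all zero. Hence it is positive on $\Pi\setminus K$ and has a positive limit at infinity.

If $b_2\ne-b_1$, the supporting half-spaces at $b_1$ and $b_2$ form a wedge of opening $2\gamma<\pi$ containing $\overline\Omega$. Its edge meets $\Pi$ orthogonally at a point $a$, and $\sin\gamma=\rho/|a|$. If $\overline\Omega$ meets the edge, Theorem 3.2 contradicts our assumption, since $\kappa(2\gamma)>\sqrt2$. Otherwise Proposition 3.4 does, since $e^{-g_K(a)}/\sin\gamma>1$.

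If $b_2=-b_1$, then $\overline\Omega$ lies in a slab of width $2\rho$. Take $a\in\Pi$ orthogonal to $b_1$, with $|a|$ large. Then $\overline\Omega$ lies in a wedge whose edge meets $\Pi$ orthogonally at $a$, with $\tan\gamma=\rho/(|a|-\operatorname{diam}\Omega)$. As $|a|\to\infty$, the quantity $e^{-g_K(a)}/\sin\gamma$ tends to a limit greater than $1$. Proposition 3.4 again gives a contradiction.

The claim follows. Thus a whole great circle consists of contact points, and in particular there is an antipodal pair. Applying the claim to every plane through that pair shows that $\Omega$ is the ball.

*Planar domains.* It remains to exclude nonconvex, simply connected $\mathcal C^2$ domains. By Kellogg's theorem and Hopf's lemma, $g=g_{\overline\Omega}$ is $\mathcal C^1$ up to the boundary and $\partial_\nu g>0$, where $\nu$ is the outer normal of $\Omega$. Also $\int_{\partial\Omega}\partial_\nu g\,ds=2\pi$.

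Let $X$ be the set of boundary points whose tangent line meets $\overline\Omega$ nowhere else. All but countably many unit vectors occur as outer normals on $X$, so the integral of the curvature over $X$ is at least $2\pi$. Since $\Omega$ is not convex, $X$ misses an arc, and $\int_X\partial_\nu g\,ds<2\pi$. Hence there are $x_0\in X$ and $\rho>0$ such that $\partial_\nu g(x_0)<1/\rho$ and the curvature at $x_0$ exceeds $1/\rho$.

The closed disc with centre $x_0-\rho\nu(x_0)$ and radius $\rho$ contains the part of $\overline\Omega$ near $x_0$. The rest of $\overline\Omega$ has positive distance from the tangent line. For small $t>0$, the wedge with vertex $a=x_0+t\nu(x_0)$ tangent to this disc therefore contains $\overline\Omega$. Here

$$\frac{e^{-g(a)}}{\sin\gamma}=\Big(1+\frac t\rho\Big)\exp\big(-t\,\partial_\nu g(x_0)+o(t)\big)>1$$

for small $t$. Proposition 3.4 contradicts our assumption. $\square$

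### 5.2 The embedding constant in the plane

The base for $C_l$ can be arbitrarily large on ellipses. For the planar domains below, the base for $B_l$ depends only on the corners.

**Theorem 5.2.** *Let $d=2$. If $\Omega$ is of class $\mathcal C^2$, then $B_l(\Omega)\approx2^{l/2}$. If $\Omega$ is a convex polygon with smallest angle $\omega$, then $B_l(\Omega)\approx\kappa(\omega)^l$.*

*Proof.* The upper bounds follow from Lemmas 4.1, 4.2 and 2.1.

For the lower bounds, put $\omega=\pi$ in the smooth case, and let $\gamma=\omega/2$. Choose coordinates with $\Omega\subset\Gamma_\gamma$ and $0\in\partial\Omega$, so that $\overline{\Gamma_\gamma}$ is the tangent cone at $0$. With $u$ from (3.1), define

$$u_\varepsilon(x)=\varepsilon^{-1}(\partial_1u)(e_1+x/\varepsilon).$$

By Lemma 3.1, $\|\mathcal Eu_\varepsilon\|_1\lesssim\int_{r\ge1}r^{-3}\,dx\le C$, uniformly in $\varepsilon$. Since $\partial_1u$ is homogeneous of degree $-2$, we have $\|u_\varepsilon\|_1=O(\varepsilon\log(1/\varepsilon))$ for fixed $l$.

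Fix a closed disc $D$ in the interior of $e_1+\Gamma_\gamma$. For small $\varepsilon$ it lies in $e_1+\Omega/\varepsilon$, so $\|u_\varepsilon\|_2\ge\|\partial_1u\|_{L^2(D)}$. Evaluate

$$\partial_1u=-\frac{\theta_2(\Phi-H)}{(x\wedge\theta)^2}-\frac{\partial_1H}{x\wedge\theta}$$

at $\theta=\theta^*$. On $D$ we have $\operatorname{Re}(x\wedge\theta^*)=x_1y_2\ge y_2>0$, and the terms involving $H$ are $\lesssim1$. Lemma 2.2 gives $|\partial_1u|\gtrsim\kappa(\omega)^l$ on $D$. Insert $u_\varepsilon$ into (1.2) and let $\varepsilon\to0$. $\square$

## 6 Conclusions

For $d\ge2$ and fixed $k$ and $\alpha$, the coercivity estimate of [4] cannot hold with a constant subexponential in the tensor order on any bounded Lipschitz domain. The smallest possible base is $\sqrt2$. Balls attain it, and no other convex domain does. On rectangles, the usual domains in imaging, the embedding constant has base exactly $1+\sqrt2$.

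These results are asymptotic in $l$, and the polynomial factors have not been optimized. The exact base of $C_l(\Omega)$ has been determined here only for ellipsoids. For a square we know that it is at least $1+\sqrt2$, but not whether equality holds.
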